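\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf A Short Proof of the Error Bound for Spectral Clustering with Pairwise Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering is a standard tool for finding communities in networks. For a block model with pairwise covariates, Huang, Sun and Feng proposed spectral clustering with adjustment (SCWA) and bounded its misclassification error, allowing bounded degrees or a growing number of communities. However, their proof rests on a graph decomposition built by repeated Grothendieck--Pietsch factorization. We give a short, self-contained proof of the same bound. Its core is an inequality for the quadratic form of a sparse random matrix, obtained from one Chernoff bound on a net and one dyadic sum. The degrees appear in the inequality as weights, so it also handles the estimated covariate effects and the data-dependent regularization. No graph decomposition, discrepancy case analysis or path counting is needed. In addition, we obtain an explicit range for the tuning constant of the algorithm.
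\end{abstract}

\section{Introduction}\label{sec:intro}

The edges of a network often reflect both hidden groups and observed attributes of its members. The stochastic block model \citep{holland1983} describes the first effect. The \emph{pairwise covariates-adjusted block model} (PCABM) of \citet{huang2024} describes both, by multiplying each block rate by a log-linear function of covariates. Their algorithm, \emph{spectral clustering with adjustment} (SCWA), divides out the estimated covariate effect, shrinks the edges at nodes of large degree, and applies $K$-means to the leading eigenvectors. Their main theorem bounds its misclassification error.\footnote{This is Theorem 4 of the three-author version of arXiv:1807.03469, labelled \texttt{main} in its source. Our Theorems \ref{thm:spec} and \ref{thm:main} and Corollary \ref{cor} carry the same numbers as their counterparts there. The results of that paper on asymptotic normality, likelihood-based labels and model selection are neither used nor reproved here.}

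The difficulty in such a theorem is to show that a regularized adjacency matrix with degrees of order $d$ lies within $O(\sqrt d)$ of the population matrix. General norm bounds such as that of \citet{bandeira2016} require $d$ to be at least of order $\log n$. For smaller $d$ there are three principal approaches. The first, due to Kahn and Szemer\'edi \citep{friedman1989} and developed by \citet{feige2005}, separates light and heavy pairs of coordinates. The heavy pairs are controlled by a discrepancy property and a case analysis over pairs of dyadic scales. \citet{zhou2026} give a recent form of this method for tensors, under a Poisson-type exponential moment condition. The second, due to \citet{le2017}, uses Grothendieck--Pietsch factorization to decompose the graph recursively into three parts; \citet{zhou2019} supplement it with a data-driven threshold. The third counts nonbacktracking paths and applies an Ihara--Bass formula \citep{benaych2020,alt2021}.

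\citet{huang2024} take the second approach. They adapt five lemmas of \citet{le2017} to rescaled Poisson edges, count the nodes that are shrunk, and pass from directed to undirected graphs by a coupling. They also use an exponential tail bound for the estimated coefficients, whose proof is omitted, and conclude with two lemmas of \citet{lei2015}.

In this work, we replace the decomposition by the inequality
\[
|x^TWx|\le C\sqrt d\,\|x\|^2+\frac{2}{\sqrt d}\sum_{i,j}|W_{ij}|\,x_j^2\qquad\text{for all }x\in\R^n,
\]
where $W$ is the centered matrix \emph{before} any regularization. Its proof takes about a page. The last term is a sum weighted by degrees, which is exactly what the shrinkage in SCWA controls. The error from estimating the coefficients has the same form. The bias caused by shrinkage is then bounded deterministically by testing against a single vector. We also prove the coefficient bound and the $K$-means step, so the only outside facts used are textbook ones, such as the inequalities of Hoeffding and Weyl.

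Several ingredients are borrowed. An inequality of the displayed shape, with sharp constants, was proved by \citet[Proposition 6.1]{alt2021} for Erd\H{o}s--R\'enyi graphs of growing degree through the nonbacktracking matrix. Charging pairs of very unequal coordinates to the degrees is one of the cases in \citet{feige2005}, and appears in \citet{bilu2006}. Trading the sparsity of a test vector against the size of a net is the method of \citet{latala2005} and \citet{vershynin2011}. Sorted dyadic blocks, with nets in the intersection of a ball and a cube, are used by \citet{adamczak2010}. What we add is a choice of norm and Chernoff parameter under which a block is compared with all larger coordinates at once. This removes the sum over pairs of scales, and the case analysis with it.

Section \ref{sec:model} recalls the model. Section \ref{sec:gamma} treats the coefficients, and Section \ref{sec:scwa} states the spectral results. Section \ref{sec:disc} contains a short discussion. The proofs are collected in the Appendix.

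We use the following notation. For a vector, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Euclidean, $\ell_1$ and maximum norms. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, $\|\cdot\|_0$ counts nonzero entries, and $\succeq$ is the semidefinite order. The rows of $M$ indexed by $G$ form $M_{G\cdot}$. We write $\one$ for the vector of ones, $[n]=\{1,\dots,n\}$ and $N_n=n(n-1)/2$, with $n\ge2$. For $T\subset[n]$, vectors in $\R^T$ are extended by zero to $\R^n$.

\section{The Block Model with Pairwise Covariates}\label{sec:model}

Node $i$ has a label $c_i\in[K]$, where $K$ may depend on $n$. Let $G_k=\{i:c_i=k\}$ and $n_k=|G_k|$, and let $M$ be the $n\times K$ matrix whose $k$th column is the indicator of $G_k$. The labels are independent of the covariates, and we condition on them throughout. Each pair carries a covariate $z_{ij}=z_{ji}\in\R^p$. The adjacency matrix $A$ is symmetric with zero diagonal. Given $Z=(z_{ij})$, its entries above the diagonal are independent, with
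\[
A_{ij}\sim\mathrm{Poisson}(P_{ij}q_{ij}),\qquad P=MBM^T,\qquad q_{ij}=e^{z_{ij}^T\gamma^0}.
\]
Here $B=\rho_n\bar B$ is symmetric, and $\varphi_n=n\rho_n$ measures the sparsity.

The entries of $\bar B$ are assumed to lie between two positive constants. As in \citet{huang2024}, we absorb the upper constant into $\rho_n$. Their assumption $\rho_n\to0$ is needed only in the weaker form $\rho_n\le1$; finitely many exceptional $n$ can be absorbed into the constant $C_0$ below. Thus we assume throughout that
\begin{equation}\label{eq:P}
0<c_{\bar B}\,\rho_n\le P_{ij}\le\rho_n\le1\qquad\text{for all }i,j.
\end{equation}

\section{Estimation of the Covariate Coefficients}\label{sec:gamma}

We keep the two conditions that \citet{huang2024} place on the covariates. Write $\theta=\E q_{ij}$, $\mu=\E q_{ij}z_{ij}$ and $\Sigma=\E q_{ij}z_{ij}z_{ij}^T$.

\begin{cond}\label{c1}
The vectors $z_{ij}$, $i<j$, are i.i.d.\ with $\|z_{ij}\|_\infty\le\zeta$, and $\exp(\zeta\|\gamma^0\|_1)\le\xi$, for constants $\zeta$ and $\xi$. In particular $\xi^{-1}\le q_{ij}\le\xi$.
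\end{cond}

\begin{cond}\label{c2}
The smallest eigenvalue $\sigma$ of $\Sigma-\mu\mu^T/\theta$ is positive.
\end{cond}

The estimate $\hat\gamma$ maximizes the concave function
\begin{equation}\label{eq:ell}
\ell(\gamma)=\sum_{i<j}A_{ij}z_{ij}^T\gamma-S\log\sum_{i<j}e^{z_{ij}^T\gamma},\qquad S=\sum_{i<j}A_{ij}.
\end{equation}
This is the profile likelihood for the initial assignment that puts all nodes in one class. It is the choice fixed in Theorem 1 of \citet{huang2024}, on which their spectral results are built.

\begin{thm}[Tail bound for the coefficient estimate]\label{thm:gamma}
Under Conditions \ref{c1} and \ref{c2}, there are $C_0,c_0>0$, depending only on $p,\zeta,\xi,\sigma,c_{\bar B}$, with the following property. For each $\delta\in(0,1]$, with probability at least $1-C_0\exp(-4c_0\delta^2N_n\rho_n)$, we have $0<S\le2\xi N_n\rho_n$, the function $\ell$ attains its maximum, and every maximizer satisfies
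\[
\max_{i<j}|z_{ij}^T(\hat\gamma-\gamma^0)|\le\delta/2 .
\]
\end{thm}

\section{Error Bound for Spectral Clustering with Adjustment}\label{sec:scwa}

\subsection{A Brief Review of the Algorithm}

\begin{alg}[SCWA; \citealp{huang2024}]\label{alg}
The inputs are $A$, $Z$, $K$ and constants $\epsilon,\lambda^R>0$.
\begin{enumerate}
\item Compute $\hat\gamma$ from \eqref{eq:ell} and set $A'_{ij}=A_{ij}\exp(-z_{ij}^T\hat\gamma)$.
\item Let $d_i'=\sum_jA'_{ij}$, $d'=n^{-1}\sum_id_i'$ and $\lambda_i=\min\{\lambda^Rd'/d_i',1\}$, with $\lambda_i=1$ if $d_i'=0$. Set $A'^R=\Lambda A'\Lambda$, where $\Lambda=\diag(\sqrt{\lambda_1},\dots,\sqrt{\lambda_n})$.
\item Let the columns of $\hat U\in\R^{n\times K}$ be orthonormal eigenvectors of $A'^R$ for its $K$ eigenvalues of largest absolute value.
\item Find a membership matrix $\hat M$ and centers $\hat Y\in\R^{K\times K}$ for which $\|\hat M\hat Y-\hat U\|_F^2$ is within a factor $1+\epsilon$ of its minimum over all such pairs. Return $\hat M$.
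\end{enumerate}
\end{alg}

\subsection{A Degree-Weighted Concentration Inequality}

The next result is the heart of the paper. It makes no reference to communities or covariates.

\begin{thm}[Degree-weighted bound for sparse random matrices]\label{thm:form}
Let $W$ be a symmetric $n\times n$ random matrix with zero diagonal and independent entries above the diagonal. Suppose that, for some $d>0$,
\begin{equation}\label{eq:mgf}
\log\E e^{saW_{ij}}\le\frac dn\,a^2e^s\qquad\text{for all } i<j,\ s\ge0,\ |a|\le1 .
\end{equation}
Let $r>0$ and $C_r=300(r+6)$. With probability at least $1-n^{-r}$, every $x\in\R^n$ satisfies
\begin{equation}\label{eq:form}
|x^TWx|\le C_r\sqrt d\,\|x\|^2+\frac2{\sqrt d}\sum_{i,j}|W_{ij}|\,x_j^2 .
\end{equation}
\end{thm}

\begin{remark}
Comparing power series gives
\begin{equation}\label{eq:psi}
e^{sa}-1-sa\le a^2e^s\qquad(s\ge0,\ |a|\le1).
\end{equation}
Hence \eqref{eq:mgf} holds for Poisson or Bernoulli variables of mean at most $d/n$, once they are centered. In the Bernoulli case, taking $x$ supported on the nodes of degree at most $2d$ recovers the $O(\sqrt d)$ bound of \citet{feige2005} for the trimmed graph.
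\end{remark}

\subsection{Spectral Bound and Misclassification Error}

We now return to PCABM. The constants $C_0$ and $c_0$ are those of Theorem \ref{thm:gamma}.

\begin{thm}[Spectral bound for the regularized matrix]\label{thm:spec}
Assume Conditions \ref{c1} and \ref{c2}, and let $\lambda^R\ge1/c_{\bar B}$ and $r>0$. With probability at least $1-n^{-r}-C_0\exp(-c_0n\min\{\varphi_n,1\})$,
\[
\|A'^R-P\|\le C_1\sqrt{\varphi_n},\qquad\text{where } C_1=8\lambda^R(\xi C_r+3+20\lambda^R\xi^2).
\]
\end{thm}

\begin{thm}[Error bound for SCWA]\label{thm:main}
In the setting of Theorem \ref{thm:spec}, suppose that $P$ has rank $K$ and that its nonzero eigenvalues are at least $\varrho_n>0$ in absolute value. Put $C=1/(64C_1^2)$ and suppose that
\begin{equation}\label{eq:signal}
(2+\epsilon)\frac{Kn\rho_n}{\varrho_n^2}<C .
\end{equation}
Then the following holds with probability at least $1-n^{-r}-C_0e^{-c_0n}$. There are sets $H_k\subset G_k$ and a permutation matrix $J$ such that $\hat M_{G\cdot}J=M_{G\cdot}$ on $G=\bigcup_k(G_k\setminus H_k)$, and
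\begin{equation}\label{eq:error}
\sum_{k=1}^K\frac{|H_k|}{n_k}\le C^{-1}(2+\epsilon)\frac{Kn\rho_n}{\varrho_n^2}.
\end{equation}
\end{thm}

\begin{remark}
Theorem \ref{thm:main} has the signal condition and the error bound of Theorem 4 of \citet{huang2024}, with $n^{-r}$ in place of $5n^{-r}$. Nothing beyond \eqref{eq:signal} restricts $K$, the community sizes or the sparsity. In both papers $C$ is determined by the constant in the spectral bound; here it depends only on $r$, $\xi$ and $\lambda^R$. Their Condition 3, on the limit of an average of $\bar B$, is not needed. They require $\lambda^R$ to be sufficiently large, and we show that $\lambda^R\ge1/c_{\bar B}$ is enough. In particular, their practical choice $\lambda^R=2$ is covered whenever the entries of $B$ differ by a factor of at most two.
\end{remark}

\begin{remark}
Theorem 3 of \citet{huang2024} is written without the factor $\min\{\varphi_n,1\}$. Our probability bound implies theirs as soon as $n\varphi_n$ exceeds a constant multiple of $\log n$. A restriction of this kind is implicit there, since with probability at least $e^{-\xi n\varphi_n/2}$ the network is empty and $\hat\gamma$ is undefined. The point does not affect Theorem \ref{thm:main}, because \eqref{eq:signal} forces $\varphi_n>1$.
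\end{remark}

The bound can also be expressed through the model parameters. Let $n_{\min}$ and $n'_{\max}$ be the smallest and second largest community sizes, with $n'_{\max}=n$ if $K=1$. With minima over permutation matrices, put
\[
L_1=\min_J\frac{\|\hat MJ-M\|_0}{n},\qquad L_2=\min_J\max_k\frac{\|(\hat MJ-M)_{G_k\cdot}\|_0}{n_k}.
\]

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:spec}, suppose that all eigenvalues of $\bar B$ are at least $\tau>0$ in absolute value, and that $(2+\epsilon)Kn/(n_{\min}^2\tau^2\rho_n)<C$. With probability at least $1-n^{-r}-C_0e^{-c_0n}$,
\[
L_2\le\frac{2(2+\epsilon)}{C}\,\frac{Kn}{n_{\min}^2\tau^2\rho_n},\qquad
L_1\le\frac{2(2+\epsilon)}{C}\,\frac{Kn'_{\max}}{n_{\min}^2\tau^2\rho_n}.
\]
\end{corollary}

\section{Discussion}\label{sec:disc}

In this paper, we have derived the error bound for SCWA from a single inequality for the unregularized matrix. Since \eqref{eq:form} holds for all $x$ at once, the weights $\lambda_i$ may depend on the data, and the nodes of large degree never have to be located or counted. For the same reason, the dependence between $\hat\gamma$ and $A$ causes no difficulty. Any estimator with the accuracy in Theorem \ref{thm:gamma} could be used instead.

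The decomposition of \citet{le2017} still gives something that we do not claim: it allows each edge at a node of large degree to be reduced arbitrarily. SCWA uses only weights of product form, and this is what makes the direct argument sufficient. Our numerical constants are far from optimal. It would be interesting to know whether an equally short argument can approach the sharp constants of \citet{alt2021}.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs}

The proofs of Theorems \ref{thm:gamma} and \ref{thm:form} are independent of each other. The remaining arguments are deterministic on the events that these two theorems provide. We drop the subscript $n$ from $N_n$, $\rho_n$, $\varphi_n$ and $\varrho_n$.

\subsection{Proof of Theorem \ref{thm:gamma}}

\begin{proof}
We use the usual argument for concave criteria \citep[see][]{hjort1993}, comparing $\ell(\gamma^0)$ with the values of $\ell$ on a small sphere. All sums run over $i<j$.

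Put $\kappa=2\zeta\sqrt p$, $\sigma_0=\sigma/\kappa^2$ and $w_{ij}=(z_{ij}-\mu/\theta)/\kappa$. Then
\[
\|w_{ij}\|\le1,\qquad \E q_{ij}w_{ij}=0,\qquad\E A_{ij}w_{ij}=0,\qquad \E q_{ij}w_{ij}w_{ij}^T\succeq\sigma_0I,
\]
and in particular $\sigma_0\le\xi$. A common shift of the covariates cancels in \eqref{eq:ell}, so
\begin{equation}\label{eq:diff}
\ell(\gamma^0+h/\kappa)-\ell(\gamma^0)=\sum A_{ij}w_{ij}^Th-S\log\frac{\sum q_{ij}e^{w_{ij}^Th}}{\sum q_{ij}}.
\end{equation}

Let $V_{ij}=A_{ij}f(z_{ij})$, where $|f|\le1$. Given $Z$, the variable $A_{ij}$ is Poisson with mean at most $\xi\rho\le\xi$. Hence $\E A_{ij}^2e^{A_{ij}}\le C_\xi\rho$, with $C_\xi\ge1$ depending only on $\xi$. From $e^y\le1+y+y^2e^{|y|}$ we get $\log\E e^{s(V_{ij}-\E V_{ij})}\le C_\xi\rho s^2$ for $|s|\le1$. The $V_{ij}$ are independent, so Markov's inequality gives
\[
\Pr\Big(\Big|\sum(V_{ij}-\E V_{ij})\Big|>uN\rho\Big)\le2\exp\{-u^2N\rho/(4C_\xi)\},\qquad 0<u\le1 .
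\]
Apply this to $S$, whose mean lies in $[c_{\bar B}N\rho/\xi,\ \xi N\rho]$, and to each coordinate of $\sum A_{ij}w_{ij}$. Apply Hoeffding's inequality to each entry of $\sum q_{ij}w_{ij}$ and of $\sum q_{ij}w_{ij}w_{ij}^T$. With $\eta=c_{\bar B}\sigma_0/(50\xi^2)$, we find that
\begin{align*}
\frac{c_{\bar B}N\rho}{2\xi}\le S&\le2\xi N\rho, & \Big\|\sum A_{ij}w_{ij}\Big\|&\le\eta\delta N\rho,\\
\sum q_{ij}w_{ij}w_{ij}^T&\succeq\frac{\sigma_0N}{2}I, & \Big\|\sum q_{ij}w_{ij}\Big\|&\le\eta\delta N
\end{align*}
all hold with probability at least $1-C_0\exp(-4c_0\delta^2N\rho)$, for suitable $C_0$ and $c_0$.

On this event, let $\|h\|=\delta$. Since $e^y\ge1+y+y^2/3$ for $|y|\le1$, the ratio in \eqref{eq:diff} is at least
\[
1+\frac{(\sigma_0/6-\eta)\delta^2}{\xi}\ge1+\frac{\sigma_0\delta^2}{12\xi}.
\]
Its logarithm is therefore at least $\sigma_0\delta^2/(24\xi)$, and \eqref{eq:diff} is at most
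\[
\delta^2N\rho\Big(\eta-\frac{c_{\bar B}\sigma_0}{48\xi^2}\Big)<0 .
\]
By concavity, $\ell(\gamma)<\ell(\gamma^0)$ whenever $\|\gamma-\gamma^0\|\ge\delta/\kappa$. So $\ell$ attains its maximum, and only within distance $\delta/\kappa$ of $\gamma^0$. The claim follows from $\|z_{ij}\|\le\kappa/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:form}}

\begin{proof}
\emph{Step 1: one Chernoff bound.} For a set $T\subset[n]$ of size $t\ge1$, equip $\R^T$ with the norm
\[
\|v\|_T=\max\big\{\|v\|_\infty,\ \sqrt d\,(nt)^{-1/4}\|v\|\big\}.
\]
We claim that, with probability at least $1-n^{-r}$,
\begin{equation}\label{eq:local}
|u^TWv|\le8(r+6)\,|T|\,\|u\|_\infty\|v\|_T\qquad\text{for all nonempty $T$ and all }u,v\in\R^T .
\end{equation}

Fix $T$, a sign vector $u\in\{-1,1\}^T$, and $v$ with $\|v\|_T\le1$. Then $u^TWv=2\sum_{i<j}a_{ij}W_{ij}$, where the numbers $a_{ij}=(u_iv_j+u_jv_i)/2$ satisfy
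\[
|a_{ij}|\le1,\qquad\sum_{i<j}a_{ij}^2\le\frac{t\|v\|^2}{2}\le\frac{t\sqrt{nt}}{2d}.
\]
Take $s=\frac12\log(en/t)\ge\frac12$. By \eqref{eq:mgf} and independence,
\[
\log\E\exp\Big(\frac s2\,u^TWv\Big)\le\frac dn\cdot\frac{t\sqrt{nt}}{2d}\cdot\sqrt{\frac{en}{t}}\le t .
\]
Hence $\Pr\{u^TWv>4(r+6)t\}\le e^{t-2(r+6)st}$.

Let $v$ range over a maximal $\frac12$-separated subset of the unit ball of $\|\cdot\|_T$, with distances measured in that norm. This is a $\frac12$-net. It has at most $5^t$ points, since the open balls of radius $\frac14$ about them are disjoint and lie in the ball of radius $\frac54$. For a given $t$ there are thus at most $\binom nt2^t5^t\le e^{2st+3t}$ triples $(T,u,v)$. The probability that one of them has $u^TWv>4(r+6)t$ is at most
\[
e^{4t-2(r+5)st}\le e^{-2(r+1)st}\le n^{-r-1},
\]
because $2st=t\log(en/t)$ is increasing in $t\in[1,n]$. Sum over $t$. Passing from the net to the unit ball costs a factor of $2$, and every point of $[-1,1]^T$ is a convex combination of sign vectors. This proves \eqref{eq:local}.

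\medskip
\emph{Step 2: one dyadic sum.} Assume \eqref{eq:local} and let $\|x\|=1$. Since \eqref{eq:local} is invariant under relabelling the nodes, we may suppose that $|x_1|\ge\dots\ge|x_n|$. For integers $k\ge0$ with $2^k\le n$, let $x^{(k)}$ be the restriction of $x$ to $T_k=\{i\in[n]:i<2^{k+1}\}$, and let $x^{(-1)}=0$. Put
\[
u_k=x^{(k)}-x^{(k-1)},\qquad y_k=x^{(k)}+x^{(k-1)},\qquad\alpha_k=\|u_k\|_\infty=|x_{2^k}| .
\]
As $W$ is symmetric, telescoping gives $x^TWx=\sum_ku_k^TWy_k$. By monotonicity,
\begin{equation}\label{eq:cond}
\alpha_k\le2^{-k/2},\qquad\sum_k2^k\alpha_k^2\le2\sum_k\ \sum_{2^{k-1}<i\le2^k}x_i^2\le2 .
\end{equation}

Obtain $v_k$ from $y_k$ by setting to zero each coordinate $j$ with $|x_j|>\sqrt d\,\alpha_k$. For such a $j$ and any $i$, we have $|(u_k)_i(y_k)_j|\le2\alpha_k|x_j|\le2x_j^2/\sqrt d$. The vectors $u_k$ have disjoint supports, so
\[
\sum_k|u_k^TW(y_k-v_k)|\le\frac2{\sqrt d}\sum_{i,j}|W_{ij}|\,x_j^2 .
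\]
What is left satisfies $\|v_k\|_\infty\le2\sqrt d\,\alpha_k$ and $\|v_k\|\le2$. Apply \eqref{eq:local} on $T_k$, and use $|T_k|\le2^{k+1}$ and \eqref{eq:cond}:
\begin{align*}
\sum_k|u_k^TWv_k|&\le16(r+6)\sqrt d\,\sum_k\Big(|T_k|\alpha_k^2+|T_k|^{3/4}n^{-1/4}\alpha_k\Big)\\
&\le32(r+6)\sqrt d\,\sum_k\Big(2^k\alpha_k^2+(2^k/n)^{1/4}\Big)\\
&\le32(r+6)\sqrt d\,\Big(2+\frac1{1-2^{-1/4}}\Big)\le C_r\sqrt d .
\end{align*}
Adding the two bounds gives \eqref{eq:form}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:spec}}

\begin{proof}
\emph{Step 1: the fluctuation.} For $i\ne j$ let $A^0_{ij}=A_{ij}/q_{ij}$ and $W_{ij}=(A^0_{ij}-P_{ij})/\xi$, and give both matrices zero diagonal. Let $s\ge0$, $|a|\le1$ and $a'=a/(\xi q_{ij})$, so that $|a'|\le1$. The Poisson moment generating function and \eqref{eq:psi} give
\[
\log\E(e^{saW_{ij}}\mid Z)=P_{ij}q_{ij}(e^{sa'}-1-sa')\le\frac{P_{ij}}{\xi^2q_{ij}}\,a^2e^s\le\rho\,a^2e^s .
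\]
So Theorem \ref{thm:form} applies conditionally on $Z$, with $d=\varphi$. Intersect its event with that of Theorem \ref{thm:gamma} for $\delta=\min\{1,\varphi^{-1/2}\}$. Since $4\delta^2N\rho\ge n\min\{\varphi,1\}$, the intersection has the stated probability. We work on it from now on.

We have $A^0_{ij}=A'_{ij}\exp\{z_{ij}^T(\hat\gamma-\gamma^0)\}$, and the exponent is at most $\delta/2\le1/2$ in absolute value. Therefore $|A'_{ij}-A^0_{ij}|\le A'_{ij}/\sqrt\varphi$ and $A'_{ij}/2\le A^0_{ij}\le2A'_{ij}$. Using $2|x_ix_j|\le x_i^2+x_j^2$ for the first bound, we get
\[
|x^T(A'-A^0)x|\le\frac1{\sqrt\varphi}\sum_jd_j'x_j^2,\qquad
\xi\sum_i|W_{ij}|\le2d_j'+\varphi,\qquad
0<d'\le\frac{4\xi S}{n}\le4\xi^2\varphi .
\]
Now $A'-P=\xi W+(A'-A^0)-\diag(P_{11},\dots,P_{nn})$, and $P_{ii}\le\rho\le\sqrt\varphi$. So \eqref{eq:form} gives, for all $x$,
\[
|x^T(A'-P)x|\le(\xi C_r+3)\sqrt\varphi\,\|x\|^2+\frac5{\sqrt\varphi}\sum_jd_j'x_j^2 .
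\]
Replace $x$ by $\Lambda x$. Since $\lambda_j\le1$ and $\lambda_jd_j'\le\lambda^Rd'\le4\lambda^R\xi^2\varphi$, we obtain
\begin{equation}\label{eq:beta}
\beta:=\|\Lambda(A'-P)\Lambda\|\le(\xi C_r+3+20\lambda^R\xi^2)\sqrt\varphi .
\end{equation}

\medskip
\emph{Step 2: the bias.} It remains to compare $\Lambda P\Lambda$ with $P$. We test \eqref{eq:beta} on $y=\Lambda^{-1}\one$. As $\lambda^R\ge1$,
\[
\|y\|^2\le\sum_i\Big(1+\frac{d_i'}{\lambda^Rd'}\Big)\le2n .
\]
Let $m_i=\sum_jP_{ij}$, which lies in $[c_{\bar B}\varphi,\varphi]$ by \eqref{eq:P}, and let $g=\Lambda(A'-P)\Lambda y$. Then
\[
g_i=\sqrt{\lambda_i}\,(d_i'-m_i),\qquad\|g\|\le\beta\sqrt{2n},\qquad nd'-\sum_im_i=y^Tg\ge-2n\beta .
\]
The last relation and $\lambda^Rc_{\bar B}\ge1$ give $\lambda^Rd'\ge\varphi-2\lambda^R\beta$. If $\lambda_i<1$, then $\lambda_id_i'=\lambda^Rd'$, and so
\[
|g_i|\ge\sqrt{\lambda_i}\,g_i=\lambda^Rd'-\lambda_im_i\ge(1-\lambda_i)\varphi-2\lambda^R\beta .
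\]
Thus $(1-\sqrt{\lambda_i})\varphi\le|g_i|+2\lambda^R\beta$, which is also true when $\lambda_i=1$. Each row of $P$ has Euclidean norm at most $\varphi/\sqrt n$. Hence
\[
\|(I-\Lambda)P\|_F\le\frac{\|g\|}{\sqrt n}+2\lambda^R\beta\le(\sqrt2+2\lambda^R)\beta .
\]
Finally, $P-\Lambda P\Lambda=(I-\Lambda)P+\Lambda P(I-\Lambda)$, so
\[
\|A'^R-P\|\le\beta+2(\sqrt2+2\lambda^R)\beta\le8\lambda^R\beta\le C_1\sqrt\varphi .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor}}

This step follows \citet{lei2015}. We compare $\hat U$ with its own community averages, which avoids aligning two bases of eigenvectors.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\varrho\le\|P\|\le\varphi$, condition \eqref{eq:signal} gives $\varphi>2/C>1$. So the event of Theorem \ref{thm:spec} has the required probability, and we work on it. Put $\omega=2C_1\sqrt{K\varphi}/\varrho$. Then
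\begin{equation}\label{eq:omega}
16(2+\epsilon)\omega^2=C^{-1}(2+\epsilon)K\varphi/\varrho^2<1 .
\end{equation}
In particular $\omega^2<1/2$ and $\|A'^R-P\|\le\varrho/2$.

Write $A'^R\hat U=\hat U\hat D$ with $\hat D$ diagonal. By Weyl's inequality for singular values, $|\hat D_{kk}|\ge\varrho/2$ for all $k$. Let $\Pi$ be the orthogonal projection onto the column space of $M$, and define $Y\in\R^{K\times K}$ by $\Pi\hat U=MY$. Since $(I-\Pi)P=0$,
\[
\|\hat U-MY\|_F=\|(I-\Pi)(A'^R-P)\hat U\hat D^{-1}\|_F\le\omega .
\]
The pair $(M,Y)$ is a competitor in the $K$-means problem. Therefore
\begin{equation}\label{eq:kmeans}
\|\hat M\hat Y-MY\|_F^2\le2(1+\epsilon)\omega^2+2\omega^2=2(2+\epsilon)\omega^2 .
\end{equation}

Next we separate the rows of $Y$. The matrix $Q=\diag(\sqrt{n_1},\dots,\sqrt{n_K})\,Y$ satisfies $Q^TQ=\hat U^T\Pi\hat U\succeq(1-\omega^2)I\succeq I/2$. As $Q$ is square, $QQ^T\succeq I/2$ as well. Put $\tilde n_k=\min\{n_k,n'_{\max}\}$. For $l\ne k$ we have $\min\{n_k,n_l\}\le\tilde n_k$, so
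\[
\|Y_{k\cdot}-Y_{l\cdot}\|^2\ge\frac12\Big(\frac1{n_k}+\frac1{n_l}\Big)\ge\frac1{2\tilde n_k}.
\]
Hence the $K$ open balls with centers $Y_{k\cdot}$ and radii $(8\tilde n_k)^{-1/2}$ are disjoint.

Let $H_k$ consist of the nodes $i\in G_k$ whose fitted center $(\hat M\hat Y)_{i\cdot}$ lies outside the $k$th ball. By \eqref{eq:kmeans} and \eqref{eq:omega},
\begin{equation}\label{eq:strong}
\sum_k\frac{|H_k|}{n_k}\le\sum_k\frac{|H_k|}{\tilde n_k}\le16(2+\epsilon)\omega^2<1 .
\end{equation}
This gives \eqref{eq:error}. It also shows that each $G_k\setminus H_k$ is nonempty, so each ball contains a row of $\hat Y$. There are only $K$ rows, so each ball contains exactly one. Matching the balls with these rows gives a permutation $J$ under which every node of $G$ is labelled correctly.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The nonzero eigenvalues of $P$ are those of $(M^TM)^{1/2}B(M^TM)^{1/2}$, so we may take $\varrho=n_{\min}\tau\rho$ in Theorem \ref{thm:main}. A misclassified node contributes $2$ to $\|\hat MJ-M\|_0$. Hence
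\[
L_2\le2\sum_k\frac{|H_k|}{n_k},\qquad L_1\le\frac{2n'_{\max}}{n}\sum_k\frac{|H_k|}{\tilde n_k},
\]
and both bounds follow from \eqref{eq:strong} and \eqref{eq:omega}.
\end{proof}

\end{document}
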